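# Leaky Sampling for Private Data Analysis: A Square-Root Law for Privacy Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) queries on a random sample when the sampler is not perfectly oblivious. Privacy amplification assumes that the sampled indices are secret, and trusted execution environments go to some expense to keep them so. We ask how much amplification remains if the analyst learns $\ell$ nats of *arbitrary* information about the sample.

At sampling rate $\gamma$, an $\epsilon$-DP query on a hidden sample has Rényi privacy loss of order $\epsilon^2\gamma^2$. We show that the worst leak multiplies the loss of an average record by $\exp((1+o(1))\sqrt{2\epsilon\ell})$, up to an additive term that vanishes for large datasets. Hence amplification disappears at $\ell\sim\ln^2(1/\gamma)/(2\epsilon)$, independently of the dataset size. For Gaussian DP the exponent is $\Theta((\ell/\sigma)^{2/3})$. Finally, we show that secretly discarding a constant fraction of each Poisson sample removes the exponential factor.

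## 1 Introduction

Private training and private approximate queries owe much of their accuracy to sampling. A record that is unlikely to have been used needs less noise to protect it [1, 2, 16]. Sasy and Ohrimenko [15] observed that this argument is fragile in a trusted execution environment (TEE), where memory accesses reveal which records are read. They designed samplers whose accesses are independent of the sample, and their Poisson sampler conceals even the sample size.

The size says almost nothing about whether a given record was sampled. Why should so small a leak matter, and how harmful could other small leaks be? We study this question in the following setting:

- The *sampler* draws a sample $S$ from $n$ records at rate $\gamma$.
- The *host* observes a short, arbitrary function $L$ of the sampled indices, such as a running time, a checksum or a few page-fault counters.
- The *analyst* learns $L$, chooses a DP query, and receives its answer on the sample.

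**Short leaks.** Neither the leak nor the query is dangerous alone. For Poisson sampling, $\ell$ nats about $S$ give at most $\ell/n$ nats about the membership of an average record. A DP answer changes the odds of membership by a constant factor. One might therefore expect a short leak to harm only a few records.

This expectation is false. A leak whose length does not depend on $n$ can leave *every* record open to a query against which sampling gives no more protection than if the sample were public.

**Amplification under leakage.** Amplification nevertheless degrades gradually, and we determine the rate. Our upper bound applies to every leak and every query. Our lower bound matches the leading constant in its exponent.

**Contributions.** **(i)** We bound the privacy loss under arbitrary bounded leakage, for Poisson sampling and for sampling without replacement. **(ii)** We construct a leak that attains the exponent $\sqrt{2\epsilon\ell}$. **(iii)** We determine the order of the exponent for Gaussian DP, and give an efficient attack on the noisy sum used in private SGD. **(iv)** We give a simple Poisson sampler that tolerates far longer leaks.

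## 2 Notation and Background

A dataset $\mathcal D$ has $n$ elements, each a key in $[n]$ together with a value. We write $\mathcal D[S]$ for the set of elements with keys in $S$. Two datasets are *neighbours at $x$* if they differ only in the value of key $x$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Sampling methods.** Sampling without replacement (SWO) returns a uniform $m$-subset of $[n]$. Poisson sampling includes each key independently with probability $\gamma$. In both cases we write $m=\gamma n$ and $k=1/\gamma$, and assume $m\ge1$ and $\gamma\le1/2$.

**Differential privacy.** Let $d(A,A')=|A\triangle A'|/2$, so that substituting an element has distance $1$. A query $\mathcal M$ is *$\epsilon$-DP* if, for all inputs $A,A'$ and events $R$,
$$\Pr[\mathcal M(A)\in R]\le e^{\epsilon d(A,A')}\Pr[\mathcal M(A')\in R].$$
For SWO the inputs have size $m$, and this is DP under substitution. For Poisson sampling they have any size, and this is $(\epsilon/2)$-DP under addition and removal.

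A query is *$\mu$-Gaussian DP* ($\mu$-GDP) [6] if instead
$$\Pr[\mathcal M(A)\in R]\le\Phi\big(\Phi^{-1}(\Pr[\mathcal M(A')\in R])+\mu\, d(A,A')\big),$$
where $\Phi$ is the standard normal distribution function. A step of private SGD with noise multiplier $\sigma$ is $(2/\sigma)$-GDP. We take $\epsilon,\mu\in(0,1]$.

**Leaks.** A leak is a finitely valued, possibly randomized function $L$ of the key set $S$. It has *size* at most $\ell$ if
$$\sum_z\max_S\Pr[L=z\mid S]\le e^\ell .$$
This measure is maximal leakage [11], and it upper-bounds the mutual information $I(S;L)$. A leak of $b$ bits has size at most $b\ln2$. A leak may use public coins, in which case the inequality must hold for each value of the coins. We assume $\ell\ge1$.

**Privacy loss.** After seeing the coins and $L$, the analyst picks a query and receives its answer $Y$ on $\mathcal D[S]$. Its *view* consists of the coins, $L$ and $Y$.

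For $\alpha\ge1$, let $\rho_\alpha(x)$ be the supremum of the order-$\alpha$ Rényi divergence [12] between the views on two neighbours at $x$. The supremum is over the neighbours and over analysts who use $\epsilon$-DP queries. In particular, the query may be tailored to $x$. We write $\rho^G_\alpha(x)$ for the same quantity with $\mu$-GDP queries. Both are nondecreasing in $\alpha$, and $\alpha=1$ gives the KL divergence.

## 3 Privacy via Leaky Sampling

For fixed $\alpha$, the loss $\rho_\alpha(x)$ is $\Theta(\epsilon^2\gamma^2)$ when the sample is hidden and $\Theta(\epsilon^2\gamma)$ when it is public. Secrecy is thus worth a factor $k$. One leaked bit can reveal whether a particular key was sampled, so a general upper bound has to average over keys.

**Theorem 1.** *Let $r=\lceil\sqrt{2\ell/\epsilon}\,\rceil$. For either sampling method, every leak of size at most $\ell$ and every $\alpha\ge1$,*
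$$\frac1n\sum_{x}\rho_\alpha(x)\le 2\alpha e^{\alpha\epsilon}\epsilon^2\Big(44\,\gamma^2e^{\sqrt{2\epsilon\ell}}+\frac{2r}{n}\Big).$$

**Theorem 2.** *Let $s=\min\{\sqrt{2\epsilon\ell},\ln k\}$. For either sampling method there is a leak of size at most $\ell$ such that every key $x$ has*
$$\rho_1(x)\ge c\,\epsilon^2\gamma^2e^{\,s-C\sqrt s}.$$

Suppose that $\alpha$ is fixed, $m^2\ge rn$ and $\ell\le\ln^2k/(2\epsilon)$. The two theorems then show that the average loss under the worst leak is
$$\epsilon^2\gamma^2\exp\Big(\sqrt{2\epsilon\ell}\pm O\big(1+(\epsilon\ell)^{1/4}\big)\Big).$$

The idea behind Theorem 1 is as follows. Suppose that the leak and a query together make many sampled keys look $K$ times more likely than they should. Delete $r$ of these keys one at a time. By group privacy, the $j$th deleted key can still be guessed from what remains with advantage $Ke^{-\epsilon j}$. A leak of size $\ell$ can buy a total advantage of only $e^\ell$. So $r\ln K-\epsilon r^2/2\lesssim\ell$, and the best choice of $r$ gives $\ln K\lesssim\sqrt{2\epsilon\ell}$. The proof is in Appendix A.

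**Gaussian queries.** Gaussian DP has weaker group privacy, which changes the exponent.

**Theorem 3.** *Fix $\alpha\ge1$ and $\eta\in(0,1/2]$, and let $r=12+\lceil\ell^{1/3}\mu^{-2/3}\rceil$. For either sampling method, every leak of size at most $\ell$ satisfies*
$$\frac1n\sum_x\rho^G_\alpha(x)\le O_{\alpha,\eta}(\mu^2)\Big(\gamma^2e^{C(\mu\ell)^{2/3}}+\gamma\,(r/m)^{1-\eta}\Big).$$
*Some leak of size at most $\ell$ has $\rho_1^G(x)\ge c\mu^2\gamma^2\min\{k,e^{c(\mu\ell)^{2/3}}\}$ for every $x$.*

The proof is in Appendix C. Table 1 summarizes the results.

*Table 1: The worst leak of size $\ell$, omitting additive terms that vanish as $m\to\infty$. The last column is the size at which the factor reaches $k^{1-o(1)}$.*

| Queries | Loss, hidden sample | Factor due to the leak | Amplification is lost at |
|---|---|---|---|
| $\epsilon$-DP | $\epsilon^2\gamma^2$ | $\exp((1+o(1))\sqrt{2\epsilon\ell})$ | $(1+o(1))\ln^2k/(2\epsilon)$ |
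| $\mu$-GDP | $\mu^2\gamma^2$ | $\exp(\Theta((\mu\ell)^{2/3}))$ | $\Theta(\ln^{3/2}k/\mu)$ |

**Many queries and individual guarantees.** Suppose that $T$ independent samples each have their own leak, with the leak functions fixed in advance. The losses $\rho_\alpha(x)$ add under adaptive composition [12]. By Markov's inequality, all but a fraction $\tau$ of the keys have total loss at most $T/\tau$ times the bound in Theorem 1.

If keys are assigned to records by a fresh random permutation for each sample, then *every* record satisfies the bound in Theorem 1, even when the permutation is public (Appendix A). This is an ordinary worst-case Rényi DP guarantee.

## 4 Leaky Sampling Algorithms

We first describe the leak behind Theorem 2. We then give an efficient attack on noisy sums, and finally a defence.

### 4.1 An optimal leak

The leak designates a short list of keys that contains much of the sample. Spelling out the list would take far too many bits, so the leak reveals only a random tag of it. The tag is long enough to identify the list from any set close to $S$. A DP query can therefore consult the list without being sensitive to any one element. Nested lists give the optimal constant.

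**Preliminaries.** The parameters are integers $q\ge6$, $h\ge1$ and $r_1\ge\dots\ge r_h\ge1$, with $q^h\le k/4$. Let $n_i=\lceil n/q^i\rceil$. For each level $i$, the public coins choose a uniformly random order on the $n_i$-subsets of $[n]$. They also give each such subset a uniform tag from a set of $6h(2q)^{r_i}$ tags. All these choices are independent.

**Description.**

> **Algorithm 1:** the leak $L(S)$.
>
> 1. If $|S|>4m$, return $\bot$. Set $\Lambda_0=[n]$ and $m_i=\lceil |S|/2^i\rceil$.
> 2. For $i=1,\dots,h$:
>    - Let $\Lambda_i$ be the first $n_i$-subset of $\Lambda_{i-1}$ that contains exactly $m_i$ keys of $S$.
>    - Call an earlier $n_i$-subset of $\Lambda_{i-1}$ a *rival* if it contains between $m_i-r_i$ and $m_i+r_i$ keys of $S$.
>    - If some rival has the same tag as $\Lambda_i$, return $\bot$.
> 3. Return the tags of $\Lambda_1,\dots,\Lambda_h$ and $|S|\bmod(2r_1+1)$.

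To attack key $x$ of $\mathcal D$ after seeing $L=z\ne\bot$, the analyst forms
$$G_x=\{\mathcal D[S']: S'\text{ is a possible sample},\ L(S')=z,\ x\in\Lambda_h(S')\}.$$
On input $A$, its query outputs $1$ with probability $g(d(A,G_x))$ and otherwise outputs $0$. Here $g(t)=\frac12e^{-\epsilon t}$. If $z=\bot$ or $G_x$ is empty, the query always outputs $0$.

**Example.** Let $k=400$, $\epsilon=1$, $h=1$, $q=100$ and $r_1=5$. The list has about $n/100$ keys and contains half of the sample, so listed keys are sampled at about $50$ times the nominal rate. The leak fits in $45$ bits for every $n$.

**Correctness.** The following lemma states the properties of the lists. Appendix B proves it and deduces Theorem 2.

**Lemma 1.** *(a) If $|S|\le4m$, then $L(S)\ne\bot$ with probability at least $1/2$ over the coins. (b) If $L(S)=L(S')\neq\bot$ and $d(S,S')\le r_i$, then $\Lambda_i(S)=\Lambda_i(S')$.*

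### 4.2 An efficient leak against noisy sums

Algorithm 1 and its query are not computationally efficient. A longer leak gives an efficient attack on a one-dimensional noisy sum, under any sampling method.

**Description.** Fix $\delta\in(0,1)$, and let
$$b=2+2\sigma\sqrt{2\ln(2/\delta)},\qquad t=\lceil6b^2\ln n\rceil .$$
Choose $a_1,\dots,a_n\in\{\pm1\}^t$ with $|\langle a_i,a_j\rangle|\le t/b$ for all $i\ne j$. By Hoeffding's inequality, random vectors have this property with probability at least $1-1/n$. The leak is $L=\sum_{i\in S}a_i\bmod 2t$, which has size at most $t\ln(2t)$.

To attack a key $x$ with private value $v_x\in[-1,1]$, the analyst assigns $v_i=(b/t)\langle a_i,a_x\rangle\in[-1,1]$ to every other key. It requests $Y=\sum_{i\in S}v_i+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$.

**Proposition 1.** *With probability at least $1-\delta$, the analyst learns whether $x\in S$ and, if so, learns $v_x+\xi$.*

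*Proof.* By construction,
$$Y-(b/t)\langle L,a_x\rangle\equiv\mathbf 1[x\in S]\,(v_x-b)+\xi\pmod{2b}.$$
Except with probability $\delta$ we have $|\xi|<b/2-1$. The residue is then at distance less than $b/2$ from $0$ if $x\notin S$, and from $b$ if $x\in S$. These arcs are disjoint. In the second case the offset from $b$ is $v_x+\xi$. ∎

The analyst thus obtains the same observation of $v_x$ as with a public sample.

**Observations.** Theorem 3 is tight in order for general GDP queries, but we do not determine the threshold for noisy sums alone. For large $m$ and $\sigma\ge2$, it lies between order $\sigma\ln^{3/2}k$ and, taking $\delta=\gamma^2$, order $\sigma^2\ln k\ln n\ln(\sigma\ln n)$.

### 4.3 Leakage-resilient Poisson sampling

Both attacks need the input of the query to be close to the set that produced the leak. The TEE can prevent this cheaply.

**Description.** Fix $\beta\in(0,1/2]$. Draw $T$ Poisson samples at rate $\gamma/(1-\beta)$, using any implementation. After loading a sample into private memory, discard each element independently with probability $\beta$. We assume that this last step does not leak, as one must already assume for the noise. The results are independent Poisson samples at rate $\gamma$.

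**Security and performance.** The expected number of elements loaded grows by a factor $1/(1-\beta)$. Let $V_x\in\{0,1\}^T$ record which of the final samples contain $x$, and let $V_{-x}$ collect these vectors for the other keys.

**Theorem 4.** *Let $L$ be a joint leak of the $T$ original samples, whose mutual information with them is at most $\ell$. Then the numbers $\iota_x=I(V_x;L,V_{-x})$ satisfy $\sum_x\iota_x\le\ell/\beta$. Moreover:*

*(a) For $T=1$,*
$$\frac1n\sum_x\rho_\alpha(x)\le2\alpha e^{(\alpha+1)\epsilon}\epsilon^2\Big(\gamma^2+\frac{\ell}{2\beta n}\Big).$$

*(b) Suppose that $T$ adaptive queries from some class are $(\epsilon^*,\delta^*)$-DP at $x$ against every analyst who is given $V_{-x}$ and no leak. Then, with the leak and for every $\eta>0$, they are*
$$\big(\epsilon^*+2\eta,\ e^\eta\delta^*+(1+e^{\epsilon^*+2\eta})\,\iota_x/\eta\big)\text{-DP at }x.$$

The proof is in Appendix D. The hypothesis of (b) holds for Poisson accountants that condition on the memberships of the other records.

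Without discarding, the loss stays within a constant factor of its ideal value only for $\ell=O(1/\epsilon)$, when $k$ is large. With discarding it does so for all $\ell=O(\beta m^2/n)$.

## 5 Related work

Amplification for hidden samples is analysed in [1, 2, 16], and Sasy and Ohrimenko [15] show how to keep samples hidden in a TEE. Feldman, McMillan and Talwar [9] handle one particular leak, the batch size, by adding dummy elements. Ganesh [10] analyses the related effect of truncating batches. Bun et al. [4] show that cluster sampling can fail to amplify privacy. We know of no earlier sharp amplification bound under arbitrary bounded leakage.

The closest earlier attack is due to Rogers, Roth, Smith and Thakkar [14], in adaptive data analysis. They reconstruct a random $n$-bit dataset from a syndrome of $O(\log(1/\delta)\log n/\epsilon)$ bits followed by an $(\epsilon,\delta)$-DP query. Applied to the membership vector, their idea already shows that a short leak can be harmful. Theorem 2 removes the dependence on $n$, uses pure DP, and gives the optimal exponent at every leak size up to the loss of amplification.

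Our upper bound adapts a moment argument of Dwork and Feldman [7], who obtain a factor $e^{r^2\epsilon}$ for the $r$th moment of the error of a private predictor. We normalize the predictor and delete elements sequentially, which yields the sharp constant.

Algorithm 1 combines min-wise selection [3] with random binning [17], in the manner of a secure sketch [5]. Queries based on distance to a set of inputs are a standard device [8]. The proof of Theorem 4 uses Shearer's inequality, and is related to the principle that randomly revealing coordinates removes correlations [13].

## A Details of the Upper Bound (§3)

**From membership to privacy.** Let $P,P'$ be the laws of the view on two neighbours at $x$. Let $p_x=\Pr[x\in S\mid\text{view}]$, computed under $P$.

Write $P=P_0+P_1$, where $P_1$ is the part with $x\in S$. Then $P'=P_0+P_1'$ and $p_x=dP_1/dP$. Hence
$$\frac{dP'}{dP}=1+p_x\Delta,\qquad\text{where }\ \Delta=\frac{dP_1'}{dP_1}-1\ \text{ and }\ \mathbb E_P[p_x\Delta]=0.\tag{1}$$

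**Lemma 2.** *For $\epsilon$-DP queries, $D_\alpha(P'\|P)\le2\alpha e^{\alpha\epsilon}\epsilon^2\,\mathbb E\,p_x^2$.*

*Proof.* Both $1+\Delta$ and $1+p_x\Delta$ lie in $[e^{-\epsilon},e^\epsilon]$, and $|\Delta|\le2\epsilon$. For $\alpha>1$, Taylor's theorem and $|\alpha-2|\le\alpha$ give
$$\mathbb E(1+p_x\Delta)^\alpha\le1+\tfrac12\alpha(\alpha-1)e^{\alpha\epsilon}\cdot4\epsilon^2\,\mathbb E\,p_x^2 .$$
Take logarithms and divide by $\alpha-1$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$. ∎

**Deleting keys.** The next lemma is the main step.

**Lemma 3.** *Let $L$ have size at most $\ell$, with its coins fixed. For each key $x$ and leak value $z$, let $f_{x,z}$ map possible samples to $[0,1]$ and satisfy $f_{x,z}(S)\le e^{\theta|S\triangle S'|}f_{x,z}(S')$. Put*
$$X=\sum_{x\in S}f_{x,L}(S),\qquad Z=\sum_{x\in[n]}f_{x,L}(S).$$
*Then, for every $u>0$ and integer $r\ge1$,*
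$$\mathbb EX\le r+\frac u2\,\mathbb EZ+2m\,e^{\ell+\theta r(r+1)}(4\gamma/u)^r .$$

*Proof.* For SWO, first extend each function to all subsets by
$$f_{x,z}(A)=\max_{|S|=m}e^{-\theta|A\triangle S|}f_{x,z}(S).$$
This preserves its values on samples, its range and the assumed inequality.

Let $w_z(x\mid A)=f_{x,z}(A)/\sum_yf_{y,z}(A)$. If the denominator vanishes for one $A$, it vanishes for all $A$, and we set $w_z=0$. Given distinct $x_1,\dots,x_r\in S$, write $S_j=S\setminus\{x_1,\dots,x_j\}$. Define
$$H_z(S)=\sum_{\substack{x_1,\dots,x_r\in S\\ \text{distinct}}}\ \prod_{j=1}^rw_z(x_j\mid S_j).$$

*Upper bound on $H$.* Let $\nu$ be the law of $S$. There is a probability distribution $\nu'$ with
$$\nu(S)\le\Big(\frac{\gamma}{1-\gamma}\Big)^r\nu'(S_r)\le(2\gamma)^r\nu'(S_r).$$
For Poisson sampling take $\nu'=\nu$. For SWO take the uniform law on $(m-r)$-subsets; if $r>m$ then $H_z=0$ anyway.

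Now write $\mathbb EH_z(S)$ as a sum over $S_r,x_r,\dots,x_1$. The set $S_j=S_r\cup\{x_{j+1},\dots,x_r\}$ does not depend on $x_1,\dots,x_j$. Summing over $x_1$, then $x_2$, and so on therefore contributes a factor of at most $1$ each time. So $\mathbb EH_z(S)\le(2\gamma)^r$ for each fixed $z$, and
$$\mathbb EH_L(S)\le\sum_z\max_{S'}\Pr[L=z\mid S']\cdot\mathbb EH_z(S)\le e^\ell(2\gamma)^r .$$

*Lower bound on $H$.* Suppose $Z>0$. Deleting $j$ keys changes the numerator and the denominator of $w_L$ by a factor of at most $e^{\theta j}$ each. Hence $w_L(x_j\mid S_j)\ge e^{-2\theta j}f_{x_j,L}(S)/Z$. Since $f\le1$, excluding at most $r-1$ keys reduces the sum $X$ by at most $r-1$. Therefore
$$H_L(S)\ge e^{-\theta r(r+1)}\big((X-r+1)_+/Z\big)^r .$$

*Conclusion.* By Markov's inequality, the event $B=\{X>r-1+uZ/2\}$ has probability at most $e^{\ell+\theta r(r+1)}(4\gamma/u)^r$. As $X\le|S|$,
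$$X\le r-1+uZ/2+2m\mathbf 1_B+(|S|-2m)_+ .$$
The last term is at most $(|S|-m)^2/(4m)$, whose expectation is at most $1/4$. ∎

**Proof of Theorem 1.** Choose an analyst and a dataset separately for each key, and fix the public coins. Fix a version of each posterior $p_x(z,y)$ that is defined everywhere.

For $u>0$, let $f_{x,z}(S)$ be the probability that the query chosen against $x$ after leak $z$, when run on the sample with keys $S$, returns some $y$ with $p_x(z,y)>u$. These functions satisfy the hypothesis of Lemma 3 with $\theta=\epsilon/2$. Moreover,
$$F(u):=\mathbb EX=\sum_x\Pr[x\in S,\ p_x>u]=\sum_x\mathbb E\big[p_x\mathbf 1[p_x>u]\big]\ge u\,\mathbb EZ.\tag{2}$$

Our choice of $r$ gives $r\ge2$ and $\ell/r+\theta(r+1)\le\sqrt{2\epsilon\ell}+1$. Let $a=4e\gamma\, e^{\sqrt{2\epsilon\ell}}$. Lemma 3 and (2) give
$$F(u)\le2r+4m(a/u)^r .$$
Also $F(u)\le\mathbb E|S|=m$. Using the latter bound for $u\le2a$ and the former for $u>2a$,
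$$\sum_x\mathbb E\,p_x^2=\int_0^1F(u)\,du\le2r+2am+\int_{2a}^\infty\frac{4ma^2}{u^2}\,du=2r+4am.\tag{3}$$
Average over the coins, divide by $n$, and apply Lemma 2 with $16e<44$. The choices for different keys were arbitrary, so we may take the supremum for each key. ∎

If a record receives its key from a public random permutation, its value of $\mathbb E\,p^2$ is at most the average over keys of the worst-case $\mathbb E\,p_x^2$. Inequality (3) and Lemma 2 then give the individual guarantee stated in §3.

## B Details of the Optimal Leak (§4.1)

**Proof of Lemma 1.** (a) Fix the coins of the levels before $i$, and write $N=n_{i-1}$ and $M=m_{i-1}$. The conditions on $q$ give $M\le n_i$ and $3n_i\le N\le qn_i$. Also $m_i=\lceil M/2\rceil$.

The number of $n_i$-subsets of $\Lambda_{i-1}$ with $j$ keys of $S$ is $c_j=\binom Mj\binom{N-M}{n_i-j}$. It is positive for $0\le j\le M$, so $\Lambda_i$ exists. For $1\le j\le M$,
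$$\frac{c_{j-1}}{c_j}=\frac{j}{M-j+1}\cdot\frac{N-M-n_i+j}{n_i-j+1}.$$
For $j\le m_i$, the first factor is at most $1$ and the second is at most $N/(n_i/2)\le2q$. For $j>m_i$, both factors are at least $1$. Hence
$$\sum_{|j-m_i|\le r_i}c_j\le\Big(r_i+\sum_{t=0}^{r_i}(2q)^t\Big)c_{m_i}\le3(2q)^{r_i}c_{m_i}.$$

A rival must precede all $c_{m_i}$ sets that have exactly $m_i$ keys of $S$. Any given other set does so with probability $1/(c_{m_i}+1)$. The expected number of rivals is therefore at most $3(2q)^{r_i}$. Tags are independent of the order, so level $i$ returns $\bot$ with probability at most $1/(2h)$. A union bound over the levels proves (a).

(b) The sizes of $S$ and $S'$ differ by at most $2r_1$ and agree modulo $2r_1+1$, so they are equal. Consequently $|S\cap\Lambda|$ and $|S'\cap\Lambda|$ differ by at most $d(S,S')\le r_i$ for every set $\Lambda$.

Suppose the lists first differ at a level $j\le i$. By symmetry, assume that $\Lambda_j(S')$ precedes $\Lambda_j(S)$. Since $r_i\le r_j$, the set $\Lambda_j(S')$ is a rival for $S$, and it has the same tag as $\Lambda_j(S)$. This contradicts $L(S)\ne\bot$. ∎

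**Privacy of the query.** Let $\pi,\pi'\le1/2$ be the probabilities of output $1$ on two inputs at distance $t$. The triangle inequality gives $e^{-\epsilon t}\pi\le\pi'\le e^{\epsilon t}\pi$. Then $(1-\pi')/(1-\pi)\le2-e^{-\epsilon t}\le e^{\epsilon t}$. So the query is $\epsilon$-DP.

**Analysis of the attack.** Choose the radii so that
$$g(r_i)\le\tfrac12q^{-(h-i+1)}.\tag{4}$$
Let $a$ and $a'$ be the probabilities that $Y=1$ on $\mathcal D$ and on a neighbour $\mathcal D'$ at $x$. The laws of the coins and of the sample are invariant under permutations of the keys. Thus $a$ and $\Pr[L\ne\bot,\ x\in S\cap\Lambda_h]$ do not depend on $x$, and we may compute them by averaging over keys.

Suppose $L(S)\neq\bot$ and $x\in\Lambda_{i-1}(S)\setminus\Lambda_i(S)$. Every sample $S'$ represented in $G_x$ has $x\in\Lambda_i(S')$, so Lemma 1(b) gives $d(\mathcal D[S],G_x)>r_i$. Using $n_i\le2n/q^i$ and (4),
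$$a\le\frac1n\Big(\frac{n_h}2+\sum_{i=1}^hn_{i-1}\,g(r_i)\Big)\le(h+1)q^{-h}.$$

Next, $\mathbb E\big[|S|\mathbf 1[|S|>4m]\big]\le\mathbb E|S|^2/(4m)\le m/2$. Since $|S\cap\Lambda_h|\ge2^{-h}|S|$, Lemma 1(a) gives
$$\Pr[L\ne\bot,\ x\in S\cap\Lambda_h]\ge\gamma2^{-h}/4 .$$
On this event $d(\mathcal D[S],G_x)=0$, whereas $d(\mathcal D'[S],G_x)\ge1/2$. On every sample, $d(\mathcal D'[S],G_x)\ge d(\mathcal D[S],G_x)$. As $g(0)-g(1/2)\ge\epsilon/6$, we get $a-a'\ge\epsilon\gamma2^{-h}/24$.

The KL divergence between Bernoulli laws with means $a\ge a'$ is at least $(a-a')^2/(2a)$. By data processing,
$$\rho_1(x)\ge\frac{\epsilon^2\gamma^2\,(q/4)^h}{1152\,(h+1)}.\tag{5}$$
Counting the possible outputs, the size of the leak is at most
$$\ell_0=\ln(4r_1+2)+h\ln(6h)+\ln(2q)\sum_ir_i.\tag{6}$$

**Proof of Theorem 2.** For $h\ge2$, take $q=\lceil e^h\rceil$ and $r_i=\lceil(h-i+1)\ln q/\epsilon\rceil$. These radii satisfy (4). Since $\ln q\le h+1$ and $\epsilon\le1$, equation (6) gives
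$$2\epsilon\ell_0\le h(h+1)^2(h+2)+O(h^2)\le(h+C_0)^4$$
for an absolute integer $C_0\ge1$.

Set $h=\lfloor\sqrt s\rfloor-C_0$ and suppose $h\ge2$. Then $2\epsilon\ell_0\le s^2\le2\epsilon\ell$, and $4q^h\le e^{(h+1)^2}\le e^s\le k$. The parameters are therefore admissible. Since $(q/4)^h/(h+1)\ge e^{h^2-O(h)}=e^{s-O(\sqrt s)}$, inequality (5) proves the theorem.

If $h<2$, then $s$ is bounded and no leak is needed. Let the query output $1$ with probability $g(0)$ if its input contains the element of $\mathcal D$ with key $x$, and with probability $g(1/2)$ otherwise. Then $a\le1/2$ and $a-a'\ge\epsilon\gamma/6$, so $\rho_1(x)\ge\epsilon^2\gamma^2/36$. ∎

## C Details of Gaussian Queries (§3)

**Lower bound.** Use the attack of Appendix B with $g(t)=\Phi(-\mu t)$. The query is $\mu$-GDP by the triangle inequality, and $g(0)-g(1/2)\ge\mu/6$. So (5) holds with $\mu$ in place of $\epsilon$.

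Take $h=1$ and $r_1=\lceil\sqrt{2\ln q}/\mu\rceil$. This satisfies (4), and (6) gives $\ell_0=O(\ln^{3/2}q/\mu)$. For a small enough $c$ we may thus take $q=\lfloor\min\{k/4,e^{c(\mu\ell)^{2/3}}\}\rfloor$, and (5) gives the claim. If this $q$ is less than $6$, the query without a leak from the end of Appendix B suffices.

**Tail of the posterior.** Define $f_{x,z}$ and $F$ as in Appendix A, with $u=\gamma v$ and $v\ge e$. Let $\tilde f_{x,z}=\max\{f_{x,z},v^{-4}\}$.

We have $(\ln\Phi)'(t)\le1+\max\{0,-t\}$ and $\Phi^{-1}(v^{-4})\ge-\sqrt{8\ln v}$. Therefore $\tilde f$ satisfies the hypothesis of Lemma 3 with $\theta=2\mu\sqrt{\ln v}$. Replacing $f$ by $\tilde f$ cannot decrease $X$, and it increases $Z$ by at most $nv^{-4}$. Together with (2), this gives
$$F(\gamma v)\le2r+mv^{-3}+4m\,e^{\ell+\theta r(r+1)}(4/v)^r .$$

For the $r$ of Theorem 3, $\ell/r\le(\mu\ell)^{2/3}$ and $\mu^2(r+1)^2=O(1+(\mu\ell)^{2/3})$. Let $K=\exp(C(1+(\mu\ell)^{2/3}))$ with $C$ large. For $v\ge K$, each of $\ell/r$, $\theta(r+1)$ and $\ln4$ is at most $\frac14\ln v$. Since $r\ge12$,
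$$F(\gamma v)\le2r+5mv^{-3}\qquad\text{for }v\ge K.$$

Put $\kappa=1/(1-\eta)\in(1,2]$. Using $F\le m$ for $v<K$, and averaging over the coins,
$$\frac1n\sum_x\mathbb E[p_x^\kappa\mid x\in S]=\frac1m\int_0^1\kappa u^{\kappa-1}F(u)\,du\le11(\gamma K)^\kappa+\frac{2r}m.\tag{7}$$

**Upper bound.** By monotonicity we may assume $\alpha\ge2$. For $y\ge-1$ we have $(1+y)^\alpha\le1+\alpha y+O_\alpha(y^2+|y|^\alpha)$. So (1) and $p_x\le 1$ give
$$D_\alpha(P'\|P)\le O_\alpha(1)\,\mathbb E\big[p_x^2(\Delta^2+|\Delta|^\alpha)\big]=O_\alpha(\gamma)\,\mathbb E\big[p_x(\Delta^2+|\Delta|^\alpha)\mid x\in S\big].$$

The outputs of a $\mu$-GDP query on two inputs at distance $1$ are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$; this is Blackwell's theorem, as used in [6]. Data processing and joint convexity of $f$-divergences then give, for every $j\ge1$,
$$\mathbb E\big[|\Delta|^j\mid x\in S\big]\le\mathbb E_{\xi\sim\mathcal N(0,1)}\big|e^{\mu\xi-\mu^2/2}-1\big|^j=O_j(\mu^j).$$
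Hölder's inequality with exponents $\kappa$ and $1/\eta$ yields
$$D_\alpha(P'\|P)\le O_{\alpha,\eta}(\mu^2\gamma)\,\mathbb E[p_x^\kappa\mid x\in S]^{1/\kappa}.$$
Average over $x$, and apply Jensen's inequality and (7). This proves Theorem 3. ∎

## D Details of Leakage-Resilient Poisson Sampling (§4.3)

**Information bound.** Regard any public coins as part of $L$. Let $U_x\in\{0,1\}^T$ be the membership vector of $x$ before discarding, and let $O_x=(L,V_{-x})$.

The vector $V_x$ is determined by a random set $R\subseteq[T]$ and the restriction $U_{x,R}$. Here $R$ contains each index with probability $1-\beta$ and is independent of $(U_x,O_x)$. The coordinates of $U_x$ are independent, so for fixed $R$ the chain rule gives
$$I(U_{x,R};O_x)\le\sum_{t\in R}I(U_{x,t};O_x\mid U_{x,<t}).$$
Averaging over $R$ yields $\iota_x\le(1-\beta)\,I(U_x;O_x)$.

Given $U_x$, the vector $V_x$ is independent of $O_x$. Also $(U_x,V_x)$ is independent of $V_{-x}$. Writing $U$ and $V$ for the collections of all these vectors, we obtain
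$$I(U_x;O_x)=\iota_x+I(U_x;O_x\mid V_x)=\iota_x+I(U_x;L\mid V).$$
Hence $\beta\iota_x\le I(U_x;L\mid V)$. The vectors $U_x$ are independent given $V$, and $V$ is independent of $L$ given $U$. Therefore
$$\beta\sum_x\iota_x\le I(U;L\mid V)\le I(U;L)\le\ell .$$

**Part (a).** Let $\bar p_x=\Pr[V_x=1\mid O_x]$. It has mean $\gamma$, so Pinsker's inequality gives $\mathbb E\,\bar p_x^2\le\gamma^2+\iota_x/2$.

Given $O_x$, the two possible inputs of the query are at distance $1/2$. The posterior after also seeing $Y$ is thus at most $e^{\epsilon/2}\bar p_x$. Forgetting $V_{-x}$ can only reduce its second moment, so $\mathbb E\,p_x^2\le e^\epsilon(\gamma^2+\iota_x/2)$. Apply Lemma 2 to the final sample and average over $x$.

**Part (b).** Let $Q$ be the joint law of $(V_x,O_x)$, let $Q_0$ be the product of its marginals, and let $\lambda=dQ/dQ_0$. Then $\iota_x=\mathbb E_{Q_0}\psi(\lambda)$, where $\psi(t)=t\ln t-t+1\ge0$. Since $\psi'(t)=\ln t$,
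$$\psi(t)\ge\eta\,(t-e^\eta)_+\qquad\text{and}\qquad\psi(t)\ge\eta\,(e^{-\eta}-t)_+ .$$
So for every event $E$,
$$Q(E)\le e^\eta Q_0(E)+\iota_x/\eta,\qquad Q_0(E)\le e^\eta\big(Q(E)+\iota_x/\eta\big).$$

On a fixed dataset the view is a randomized function of $(V_x,O_x)$, so both inequalities pass to views. Under $Q_0$ the analyst can generate the leak itself from $V_{-x}$, and the $(\epsilon^*,\delta^*)$ guarantee applies. Apply the first inequality on $\mathcal D$, then this guarantee, then the second inequality on $\mathcal D'$. This proves (b) and completes the proof of Theorem 4. ∎
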